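Claude

*Autonomous unpublished manuscript*

Research Article

# On stochastic accelerated cutting planes with additive cost of noise

**Abstract:** This article studies the minimization of an expected convex loss from gradients of variance $\sigma^2$, starting at distance $D$ from a solution. Accelerated stochastic approximation tolerates noise, but its guarantees do not improve with low dimension or decaying curvature. Cutting-plane methods exploit such structure, but protecting their cuts by averaging multiplies their cost by $\sigma^2D^2/\varepsilon^2$. We give a one-pass algorithm, with two gradient evaluations per sample, for which the two costs are added. For an $L$-Lipschitz objective in dimension $d$, the number of gradients needed for accuracy $\varepsilon$ is $\Theta\big(d\log(1+L^2D^2/(d\varepsilon^2))+\sigma^2D^2/\varepsilon^2\big)$. If the Hessian is dominated by an unknown matrix of trace $M$, as in logistic regression, the optimal dimension-free error after $n$ gradients is $\Theta(MD^2/n^3+\sigma D/\sqrt n)$. Both results are cases of one formula, which holds for every curvature spectrum and every Hölder exponent and is tight up to absolute constants. The algorithm knows neither the spectrum nor the exponent.

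**Keywords:** accelerated stochastic approximation, cutting-plane method, least-square regression, logistic regression, oracle complexity

**MSC 2020:** 90C15, 90C25, 68Q25

## 1 Introduction

Stochastic approximation (SA) is the standard way to fit a model when there are too many observations to revisit them. Its cost has two sources: the geometry of the objective and the noise in the gradients. This article determines how the two combine.

SA goes back to Robbins and Monro [1], and Polyak and Juditsky [2] showed the value of averaging. Nesterov's accelerated method [3] was made robust to noise by Lan [4], whose algorithm has error $O(LD^2/n^2+\sigma D/\sqrt n)$ when the gradient is $L$-Lipschitz. Bach and Moulines [5] obtained the rate $O(1/n)$ for least-square and logistic regression under fourth-moment and covariance conditions. Zha, Zhang and Cheng [6] sought the tight rate of accelerated SA when one assumes only $\mathbb E\|x\|^2\le M$ and a bound on the noise variance. Their $O(1/n)$ analysis uses exact population gradients, and that rate cannot be attained from samples (Section 5.2).

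The assumption $\mathbb E\|x\|^2\le M$ bounds the trace of the curvature, so only a few directions can be stiff. To profit from this, an algorithm should remove those directions one at a time, as conjugate gradient and cutting-plane methods do. But a cut made with a noisy gradient can remove the solution. The difficulty is present even when the only structure is the dimension. There, Marsden, O'Carroll, Sidford and Zhang [7] obtain $\tilde O(d+d\sigma^2D^2/\varepsilon^2)$ queries and ask whether $\tilde O(d+\sigma^2D^2/\varepsilon^2)$ suffice.

We consider $f(\theta)=\mathbb EF(\theta;z)$, where each sample loss is convex and can be differentiated at two points, as is usual in learning. We prove that, up to absolute constants,

$$\text{cost with noise}\ \asymp\ \text{cost without noise}+\frac{\sigma^2D^2}{\varepsilon^2}$$

for every curvature spectrum and every degree of smoothness. In particular, the question of [7] has a positive answer in this model, with no extra logarithms.

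The main idea is to cut with the difference of two gradients of the same sample. Every convex $F$ satisfies

$$\langle\nabla F(\theta')-\nabla F(\theta),\theta^*-\theta'\rangle_+\le F(\theta^*)-F(\theta)-\langle\nabla F(\theta),\theta^*-\theta\rangle. \tag{1}$$

To see this, add $\langle\nabla F(\theta'),\theta^*-\theta'\rangle\le F(\theta^*)-F(\theta')$ and $\langle\nabla F(\theta),\theta'-\theta\rangle\le F(\theta')-F(\theta)$, and note that the right side of (1) is nonnegative. The left side measures how far the solution violates the cut. The right side is linear in $F$, so its expectation contains no noise term. That expectation is exactly a quantity which the usual proof of acceleration discards.

Section 2 gives the algorithm and its rate. Section 3 applies it to regression, and Section 4 proves the matching lower bound. Section 5 discusses related work, and Section 6 concludes.

## 2 The stochastic accelerated cutting-plane algorithm for convex losses

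Write $\|w\|_A=(w^TAw)^{1/2}$. We use the following assumptions.

(a) Each $F(\cdot;z)$ is convex on $\mathbb R^d$, and $f=\mathbb EF(\cdot;z)$ is finite. The symbol $\nabla F$ denotes a measurable choice of subgradient, and $\nabla f=\mathbb E\nabla F$.

(b) The function $f$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$.

(c) For every $\theta$, $\mathbb E\|\nabla F(\theta;z)-\nabla f(\theta)\|^2\le\sigma^2$.

(d) There are $\nu\in[0,1]$ and a nonzero matrix $\Sigma\succeq0$ such that, for all $\theta,u$ and $p\in\partial f(\theta)$,

$$f(u)\le f(\theta)+\langle p,u-\theta\rangle+\tfrac1{1+\nu}\|u-\theta\|_\Sigma^{1+\nu}.$$

If $\nabla^2f\preceq\Sigma$, then (d) holds with $\nu=1$. If $f$ is $L$-Lipschitz, it holds with $\nu=0$ and $\Sigma=4L^2I$. The sample losses need not be smooth or Lipschitz.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For $m>0$, define $\Lambda(m)>0$ and $\mathcal R(m)$ by

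$$\sum_{j=1}^d\log_+\frac{\lambda_j}{\Lambda(m)}=m,\qquad \mathcal R(m)=m\left(\frac{D^2\Lambda(m)}{m^3}\right)^{(1+\nu)/2}. \tag{2}$$

Then $\Lambda(m)\le\lambda_1e^{-m/d}$ and $\Lambda(m)\le\operatorname{tr}\Sigma/m$.

The algorithm maintains a distribution $\mu$ with density proportional to $\exp(-\|u\|^2/(2s^2)-V(u))$, where $V$ is convex. For $U\sim\mu$, let $\bar u=\mathbb EU$, and let $\|w\|_\mu$ be the standard deviation of $\langle w,U\rangle$. Call a pair $(u,H)$ *admissible* for $\mu$ if, for all $w$,

$$\tfrac12\|w\|_\mu\le\|w\|_H\le\|w\|_\mu,\qquad|\langle w,u-\bar u\rangle|\le\beta^2\|w\|_H,$$

where $\beta\le1/2$ is a small absolute constant. The exact mean and covariance are admissible. Admissible pairs can also be estimated by log-concave sampling [8], without new data. We count only gradient evaluations.

The parameters are $s>0$ and $\bar a\in(0,\infty]$. Below, $F_0,F_1,F_1',F_2,F_2',\dots$ are independent sample losses.

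(i) Set $\theta_0^{ag}=\theta_0$, $\mu_0=N(\theta_0,s^2I)$, $h_0=\nabla F_0(\theta_0)$, $k=1$, and

$$A_0=a_0=b_1=\min\{\bar a,\ \beta^2/(s\|h_0\|)\}.$$

(ii) Take $(u_k,H_k)$ admissible for $\mu_{k-1}$, and write $|w|_k=\|w\|_{H_k}$. Set

$$a_k=\min\Big\{b_k,\frac{\beta^2}{|h_{k-1}|_k}\Big\},\qquad\theta_k=u_k-\frac{a_k}\beta H_kh_{k-1},\qquad\theta_k^{md}=\frac{A_{k-1}\theta_{k-1}^{ag}+a_k\theta_k}{A_{k-1}+a_k}.$$

(iii) Draw $F_k$ and then $F_k'$, and compute

$$v_k=\nabla F_k(\theta_k^{md})-\nabla F_k(\theta_{k-1}^{ag}),\qquad g_k=\nabla F_k'(\theta_k^{md}),\qquad v_k'=g_k-\nabla F_k'(\theta_{k-1}^{ag}).$$

(iv) If $a_k|v_k|_k\le\beta^3$, *accept*. Set $\theta_k^{ag}=\theta_k^{md}$, $h_k=g_k$, $A_k=A_{k-1}+a_k$, and

$$b_{k+1}=\min\{2a_k,\bar a\},\qquad\psi_k(u)=a_k\langle g_k,u-\theta_k\rangle.$$

Otherwise, *reject*. Leave $\theta^{ag}$, $h$ and $A$ unchanged, and set

$$b_{k+1}=\frac{a_k}2,\qquad\kappa_k=\frac{\beta^3}{4|v_k|_k}<\frac{a_k}4,\qquad\psi_k(u)=\kappa_k\langle v_k',u-\theta_k^{md}\rangle_+.$$

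(v) Set $\mu_k\propto e^{-\psi_k}\mu_{k-1}$, increase $k$ by one, and return to (ii).

Thus $n$ iterations use $2n+1$ samples and $4n+1$ gradients. We take $\bar a=\infty$ only when $\sigma=0$. If also $h_0=0$, then $\theta_0$ is optimal and we return it.

We need two lemmas. The first rests on two classical facts about $X=\langle w,U-\bar u\rangle$. The Brascamp–Lieb inequality [9] gives $\|w\|_\mu\le s\|w\|$. Borell's lemma [10, Section 2.4] gives $(\mathbb E|X|^p)^{1/p}\le Kp\,\mathbb E|X|$ for $p\ge1$. Here and below, $K$ denotes absolute constants that do not depend on $\beta$.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1]$ such that the following hold.*

1. *$\mathbb E\langle w,U-\bar u\rangle_+\ge c_0\|w\|_\mu$.*
2. *A distribution $\pi$ with mean $\theta$ satisfies $\mathrm{KL}(\pi\|\mu)\ge\|\theta-\bar u\|^2/(2s^2)$.*
3. *Let $\psi(u)=\chi(\langle q+e,u\rangle)$, where $\chi$ is convex and 1-Lipschitz and $\|q\|_\mu\le c_0$. Put $\omega=\|q\|_\mu^2+s^2\|e\|^2$ and $\mu^+\propto e^{-\psi}\mu$. Then, for all $w$,*

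$$-\log\mathbb Ee^{-\psi(U)}\ge\mathbb E\psi(U)-K\omega,\qquad\|w\|_{\mu^+}\le Ke^{K\omega}\|w\|_\mu.$$

**Proof.** Part 1 follows from Borell's lemma and $\mathbb EX_+=\mathbb E|X|/2$.

Applying Brascamp–Lieb to the exponential tilts of $\mu$ gives $\log\mathbb Ee^X\le s^2\|w\|^2/2$. The variational formula for relative entropy then gives $\mathrm{KL}(\pi\|\mu)\ge\langle w,\theta-\bar u\rangle-s^2\|w\|^2/2$ for all $w$. This proves part 2.

Expanding the exponential and using Borell's lemma gives $\log\mathbb Ee^X\le K\|w\|_\mu^2$ when $\|w\|_\mu\le4c_0$, for small $c_0$. Let $Y=\mathbb E\psi(U)-\psi(U)$, and let $U'$ be an independent copy of $U$. By Jensen's inequality, symmetry and Cauchy–Schwarz,

$$\mathbb Ee^{2Y}\le\mathbb E\cosh\big(2\psi(U')-2\psi(U)\big)\le\mathbb Ee^{2\langle q+e,U-U'\rangle}\le e^{K\omega}.$$

This gives the first inequality of part 3. Since $\mathbb Ee^Y\ge1$, the second follows from $\|w\|_{\mu^+}^2\le\mathbb E[X^2e^Y]\le(\mathbb EX^4\,\mathbb Ee^{2Y})^{1/2}$. □

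**Lemma 2.** *Assume (d), and let $s=D/\sqrt m$ and $\mathcal R=\mathcal R(m)$. There is $Q\succeq I$ with $\log\det Q=m$ such that, for all $p\in\partial f(\theta)$ and $p'\in\partial f(\theta')$,*

$$s^2\|p-p'\|_{Q^{-1}}^2\le m\mathcal R\langle p-p',\theta-\theta'\rangle+\mathcal R^2. \tag{3}$$

**Proof.** Let $t=\Lambda(m)$. Give $Q$ the eigenvectors of $\Sigma$ and the eigenvalues $\max\{1,\lambda_j/t\}$, so that $\Sigma\preceq tQ$. Put $r=D\sqrt t/m^{3/2}$ and $\alpha=tr^{\nu-1}$. Then $r^{1+\nu}=\mathcal R/m$ and $\alpha=m\mathcal R/s^2$.

Young's inequality gives $x^{1+\nu}/(1+\nu)\le(r^{\nu-1}x^2+r^{1+\nu})/2$ for $x\ge0$. Hence

$$f(\theta')+\langle p',u-\theta'\rangle\le f(u)\le f(\theta)+\langle p,u-\theta\rangle+\frac\alpha2\|u-\theta\|_Q^2+\frac{\mathcal R}{2m}.$$

Take $u=\theta-Q^{-1}(p-p')/\alpha$, and add the same inequality with the two points exchanged. The result is (3). □

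**Theorem 1.** *There are absolute constants $\beta,c,C>0$ with the following property. Assume (a)–(d). Let $n\ge1/c$ and $\delta\in(0,1)$, and run the algorithm with*

$$s=\frac D{\sqrt{cn}},\qquad\bar a=\frac{\sqrt{c\delta}}{8s\sigma}.$$

*Then, with probability at least $1-\delta$,*

$$f(\theta_n^{ag})-f(\theta^*)\le C\left(\mathcal R(cn)+\frac{\sigma D}{\sqrt{\delta n}}\right). \tag{4}$$

**Proof.** Put $m=cn\ge1$, $\mathcal R=\mathcal R(m)$ and $\rho=\sqrt{c\delta}/8$. We fix $\beta$ in Step 1 and $c$ at the end. Until then, $C$ denotes constants that depend only on $\beta$.

Let $\bar u_k$ be the mean of $\mu_{k-1}$. Step (ii) gives

$$A_{k-1}(\theta_k^{md}-\theta_{k-1}^{ag})=a_k(\theta_k-\theta_k^{md}),\qquad|\langle w,\theta_k-\bar u_k\rangle|\le2\beta|w|_k. \tag{5}$$

Set $r_k=\kappa_k\langle v_k',\theta_k-\theta_k^{md}\rangle$ for rejected $k$, and $r_k=0$ otherwise. By (5) and monotonicity of $\nabla F_k'$, we have $r_k\ge0$. Let $\mathbb E_k$ denote expectation over $F_k'$ given everything drawn before it. The query points, the decision in (iv), and the weights $a_k,\kappa_k$ are fixed under $\mathbb E_k$.

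The *error* of a gradient evaluation is $\nabla F(\theta)-\nabla f(\theta)$. Let $\eta_k$ be $s\bar a$ times the sum of the norms of the errors in iteration $k$, including the error of $h_{k-1}$ if $k$ is accepted. Define $\eta_0$ from $h_0$ in the same way. If $\sigma=0$, put $\eta_k=0$. Each $\eta_k$ has at most five terms, and each of the $4n+1$ errors occurs at most twice. Therefore

$$\mathbb E\sum_{k=0}^n\eta_k^2\le50n\rho^2. \tag{6}$$

We bound remainder terms by multiples of

$$T=m+\sum_{k=0}^n\eta_k^2+(\mathcal R+1/\bar a)A_n.$$

First, let $x=s\|\nabla f(\theta_0)\|$. Apply (3) with $0\in\partial f(\theta^*)$, and use $\|Q\|\le e^m$. This gives $x^2\le e^m(m^{3/2}\mathcal Rx+\mathcal R^2)$, so $x\le2e^mm^{3/2}\mathcal R$. Also $1/A_0\le\beta^{-2}((1+\eta_0)/\bar a+x)$. Hence $A_n/A_0\le Ce^mT^3$, and

$$\log(2A_n/A_0)\le CT. \tag{7}$$

We now estimate $Z_k=\mathbb E_{\mu_0}\exp(-\sum_{i\le k}\psi_i)$ from both sides, for $0\le k\le n$.

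*Step 1: the normalizing constant decreases.* We claim that

$$-\log Z_k\ge2\beta^4k+\frac12\sum_{i\le k}r_i-CT. \tag{8}$$

We have $-\log Z_k=\sum_{i\le k}G_i$, where $G_i=-\log\mathbb E_{\mu_{i-1}}e^{-\psi_i}$.

Suppose that $i$ is accepted, and put $t_i=a_i|h_{i-1}|_i\le\beta^2$. Write $a_ig_i=q+e$ with $q=a_i(h_{i-1}+v_i)$. Then $|q|_i\le2\beta^2$. The exact gradients cancel in $e$, so $|e|_i\le s\|e\|\le\eta_i$. Thus

$$\mathbb E_{\mu_{i-1}}\psi_i=\langle a_ig_i,u_i-\theta_i\rangle+\langle a_ig_i,\bar u_i-u_i\rangle\ge\frac{t_i^2-t_i(\beta^3+\eta_i)}\beta-\beta^2(2\beta^2+\eta_i).$$

For $\beta\le c_0/8$, Lemma 1 gives

$$G_i\ge t_i^2/\beta-K(\beta^4+\eta_i+\eta_i^2).$$

Suppose that $i$ is rejected. Write $\kappa_iv_i'=q+e$ with $q=\kappa_iv_i$, so that $|q|_i=\beta^3/4$ and $s\|e\|\le\eta_i$. Let $X=\kappa_i\langle v_i',U-\bar u_i\rangle$ with $U\sim\mu_{i-1}$. By (5),

$$\psi_i(U)\ge(X+r_i)_+-2\beta|\kappa_iv_i'|_i.$$

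Since $r_i\ge0$, the mean of $(X+r_i)_+$ over $U$ is at least $\max\{r_i,c_0|\kappa_iv_i'|_i\}$. Bound this maximum below by the average, and apply Lemma 1 again:

$$G_i\ge r_i/2+c_0\beta^3/16-K(\beta^4+\eta_i+\eta_i^2).$$

Call $i$ *productive* if it is rejected or if $a_i<b_i$. An accepted productive iteration has $t_i=\beta^2$. Let $P$ count the productive iterations up to $k$. Since $\eta_i\le\beta^4+\beta^{-4}\eta_i^2$, we obtain

$$-\log Z_k\ge\frac{c_0\beta^3}{16}P-K\beta^4k+\frac12\sum_{i\le k}r_i-CT. \tag{9}$$

It remains to bound $P$ from below. We have $a_1=b_1$. For $i\ge2$, either outcome of iteration $i-1$ gives

$$a_{i-1}|h_{i-1}|_{i-1}\le2\beta^2+\eta_{i-1},\qquad b_i\le2a_{i-1}.$$

Lemma 1 and admissibility give $|w|_i\le Ke^{K\eta_{i-1}^2}|w|_{i-1}$. Consequently,

$$\log_2\frac{b_i}{a_i}=\log_2\max\Big\{1,\frac{b_i|h_{i-1}|_i}{\beta^2}\Big\}\le K(1+\beta^{-4}\eta_{i-1}^2).$$

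As $b_{i+1}\ge a_i/2$, a productive iteration lowers $\log_2b$ by at most $K(1+\beta^{-4}\eta_{i-1}^2)$. Any other iteration does not lower $b$, and doubles it unless $a_i>\bar a/2$. This exception occurs at most $2A_k/\bar a$ times. Since $b_{k+1}/b_1\le2A_k/A_0$, we get from (7) that $k-P\le KP+CT$.

Substitute $P\ge k/K-CT$ in (9). The coefficient of $k$ is then at least $\beta^3/K-K\beta^4$. We fix $\beta$ so small that this is at least $2\beta^4$, which proves (8).

*Step 2: mass remains near the solution.* We claim that

$$-\log Z_k+\frac{\|\bar u_{k+1}-\theta^*\|^2}{2s^2}\le\sum_{i\le k}\Big(\psi_i(\theta^*)+\frac12\mathbb E_ir_i\Big)+\beta^4k+CT. \tag{10}$$

Let $\sum'$ run over the rejected $i\le k$, and put $w_i=\kappa_iv_i'$. Define

$$\pi=N(\theta^*,S),\qquad S^{-1}=s^{-2}I+\beta^{-4}{\sum}'w_iw_i^T.$$

On every sample path,

$$-\log Z_k+\mathrm{KL}(\pi\|\mu_k)=\mathrm{KL}(\pi\|\mu_0)+\sum_{i\le k}\mathbb E_\pi\psi_i.$$

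For accepted $i$, $\mathbb E_\pi\psi_i=\psi_i(\theta^*)$. For rejected $i$,

$$\mathbb E_\pi\psi_i\le\psi_i(\theta^*)+\|w_i\|_S\le\psi_i(\theta^*)+\frac{\beta^4}2+\frac{\|w_i\|_S^2}{2\beta^4}.$$

Moreover,

$$2\,\mathrm{KL}(\pi\|\mu_0)\le s^{-2}\operatorname{tr}S-d+m+\log\det(s^2S^{-1}).$$

The trace terms cancel the term $-d$, because $s^{-2}\operatorname{tr}S+\beta^{-4}\sum'\|w_i\|_S^2=d$. By part 2 of Lemma 1, it therefore suffices to show that $\log\det(s^2S^{-1})\le\sum'\mathbb E_ir_i+CT$.

Since $I\preceq Q$, successive rank-one updates give

$$\log\det(s^2S^{-1})\le m+{\sum}'\log\big(1+\beta^{-4}s^2\|w_i\|_{Q^{-1}}^2\big). \tag{11}$$

Split $v_i'$ into $\mathbb E_iv_i'=\nabla f(\theta_i^{md})-\nabla f(\theta_{i-1}^{ag})$ and its error. By (3), (5) and $2\kappa_i\le a_i$,

$$s^2\|w_i\|_{Q^{-1}}^2\le\frac{m\mathcal Ra_i^2}{A_{i-1}}\mathbb E_ir_i+\mathcal R^2a_i^2+\eta_i^2.$$

For nonnegative numbers, $1+xr+y+z\le(1+r)(1+x)(1+y)(1+z)$ and $\log(1+x)\le\min\{x,\sqrt x\}$. So the $i$th logarithm in (11) is at most

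$$\mathbb E_ir_i+C\Big(a_i\sqrt{m\mathcal R/A_{i-1}}+\mathcal Ra_i+\eta_i^2\Big).$$

Consider a run of rejections that follows an accepted iteration $j$, or follows $j=0$. Its weights $a_i$ sum to at most $4a_j$, and $A_{i-1}=A_j$ throughout the run. Hence $\sum'a_i\le4A_k$ and $\sum'a_i/\sqrt{A_{i-1}}\le8\sqrt{A_k}$. Since $\sqrt{m\mathcal RA_k}\le T$, (10) follows.

*Step 3: acceleration pays for the cuts.* Define

$$\Delta_i=f(\theta_i^{ag})-f(\theta^*),\qquad B_i=\langle\nabla f(\theta_i^{ag}),\theta_i^{ag}-\theta^*\rangle-\Delta_i\ge0,\qquad\Phi_i=A_i\Delta_i+\tfrac12b_{i+1}B_i.$$

If $i$ is accepted, convexity and (5) give

$$A_{i-1}(\Delta_i-\Delta_{i-1})\le a_i\langle\nabla f(\theta_i^{md}),\theta_i-\theta_i^{md}\rangle.$$

Add the identity $a_i(\Delta_i+B_i)=a_i\langle\nabla f(\theta_i^{md}),\theta_i^{md}-\theta^*\rangle$, and use $b_{i+1}\le2a_i$. This gives $\Phi_i+\mathbb E_i\psi_i(\theta^*)\le\Phi_{i-1}$.

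If $i$ is rejected, (1) applied to $F_i'$ gives

$$\mathbb E_i\psi_i(\theta^*)\le\kappa_iB_{i-1}\le\frac{a_i}4B_{i-1}\le\frac{b_i-b_{i+1}}2B_{i-1}=\Phi_{i-1}-\Phi_i.$$

Summing both cases, we obtain

$$A_k\Delta_k+\sum_{i\le k}\mathbb E_i\psi_i(\theta^*)\le\Phi_0\le A_0D\|\nabla f(\theta_0)\|\le(1+\eta_0)\sqrt m\le CT. \tag{12}$$

*Step 4: the remaining noise is a martingale.* Put $Y_i=\psi_i(\theta^*)-r_i/2$ and $W_k=\sum_{i\le k}(Y_i-\mathbb E_iY_i)$. Combining (8), (10) and (12) gives

$$A_k\Delta_k+\beta^4k+\frac{\|\bar u_{k+1}-\theta^*\|^2}{2s^2}\le CT+W_k. \tag{13}$$

Let $D_i=s+\max_{j\le i}\|\bar u_j-\theta^*\|$. By (5) and $\bar u_1=\theta_0$, the points $\theta_0,\dots,\theta_i$ lie within $D_i$ of $\theta^*$. So does their convex combination $\theta_i^{md}$. Thus $Y_i$ is an $a_iD_i$-Lipschitz function of $g_i$ if $i$ is accepted, and an $(a_iD_i/2)$-Lipschitz function of $v_i'$ otherwise. By (c), its conditional variance is at most $\rho^2D_i^2/s^2$. Doob's inequality gives

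$$\mathbb EV_*^2\le4n\rho^2,\qquad V_*=\max_{k\le n}\Big|\sum_{i\le k}\frac s{D_i}(Y_i-\mathbb E_iY_i)\Big|.$$

Since $D_i$ is nondecreasing, summation by parts gives $|W_k|\le2V_*D_n/s$. Applying (13) for all $k<n$ yields

$$\tfrac12(D_n/s-1)^2\le CT+2V_*D_n/s.$$

Hence $D_n^2/s^2\le C(T+V_*^2)$, and so $|W_n|\le C(T+V_*^2)$. Put $\Xi=V_*^2+\sum_{k=0}^n\eta_k^2$. At $k=n$, (13) becomes

$$A_n\Delta_n+\beta^4n\le C_1\big(m+\Xi+(\mathcal R+1/\bar a)A_n\big),$$

where $C_1$ depends only on $\beta$.

Choose $c=\beta^4/(2C_1)$. By (6), $\mathbb E\Xi\le54n\rho^2\le\delta m$, so $\Xi\le m$ with probability at least $1-\delta$. On this event, $C_1(m+\Xi)\le\beta^4n$, and therefore $\Delta_n\le C_1(\mathcal R+1/\bar a)$. This is (4). □

We next specialize the theorem.

**Corollary 1.** *Assume (a)–(c).*

1. *If $f$ is $L$-Lipschitz and $\varepsilon\le LD$, the algorithm reaches error $\varepsilon$, with probability at least $3/4$, using*
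$$O\left(d\log\Big(1+\frac{L^2D^2}{d\varepsilon^2}\Big)+\frac{\sigma^2D^2}{\varepsilon^2}\right)$$
*gradient evaluations.*
2. *If (d) holds with $\nu=1$ and $\operatorname{tr}\Sigma\le M$, then, for $n\ge1/c$ and with probability at least $3/4$,*
$$f(\theta_n^{ag})-f(\theta^*)=O\left(\frac{MD^2}{n^3}+\frac{\sigma D}{\sqrt n}\right).$$

**Proof.** In the first case, $\mathcal R(m)=2LDe^{-m/(2d)}/\sqrt m$. The solution of $ye^y=x$ lies between $\frac12\log(1+x)$ and $\log(1+x)$. Apply this with $y=m/d$. In the second case, $\Lambda(m)\le M/m$. □

## 3 The algorithm for least-square and logistic regression

We now take $f(\theta)=\mathbb E\ell(y,\langle\theta,x\rangle)$ and assume the following.

(B1) The observations $(x_i,y_i)$ are independent and identically distributed, with $\mathbb E\|x\|^2\le M$.

(B2) The function $f$ is finite and satisfies (b).

(B3) Each $\ell(y,\cdot)$ is convex and $G$-Lipschitz.

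**Corollary 2.** *Assume (B1)–(B3), and let each sample loss be the average over $J$ fresh observations. For $n\ge1/c$, with probability at least $1-\delta$,*

$$f(\theta_n^{ag})-f(\theta^*)\le C\left(\frac{G\sqrt MD}n+\frac{G\sqrt MD}{\sqrt{\delta nJ}}\right).$$

*If $\ell'(y,\cdot)$ is $L$-Lipschitz, the first term can be replaced by $LMD^2/n^3$.*

**Proof.** Assumption (c) holds with $\sigma^2=G^2M/J$. Let $\mathcal H=\mathbb Exx^T$, which has trace at most $M$. Since $|f(u)-f(\theta)|\le G\|u-\theta\|_{\mathcal H}$, assumption (d) holds with $\nu=0$ and $\Sigma=4G^2\mathcal H$. In the smooth case, it holds with $\nu=1$ and $\Sigma=L\mathcal H$. Apply Theorem 1 with $\Lambda(m)\le\operatorname{tr}\Sigma/m$. □

For logistic regression, $G=1$ and $L=1/4$. The first bound also covers the hinge and absolute losses. When $J=1$, the statistical term dominates it; the gain concerns large minibatches.

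For least-square regression, let $\theta^*$ minimize the square risk, and suppose that $|y|\le Y$ and $|y-\langle\theta^*,x\rangle|\le2Y$. Use the Huber loss with threshold $2Y$, for which $G=2Y$ and $L=1$. At $\theta^*$, its risk has the same value and gradient as the square risk, so $\theta^*$ minimizes both. After a prediction is truncated to $[-Y,Y]$, half its squared error is at most its original Huber loss. Corollary 2 therefore bounds the excess square risk of the truncated predictor. No fourth moment of $x$ is needed.

## 4 The lower bound for the convergence rate

In this section, an algorithm may be randomized, may query any sample any number of times, and receives function values as well as gradients.

**Theorem 2.** *There are absolute constants $c',C'>0$ such that the following holds for all $\nu,\Sigma,D,\sigma$ and $n\ge1$. For every algorithm making $n$ queries, there is a problem satisfying (a)–(d) on which, with probability at least $1/3$, its output satisfies*

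$$f(\hat\theta)-f(\theta^*)\ge c'\left(\mathcal R(C'n)+\min\Big\{\frac{\sigma D}{\sqrt n},(\lambda_1D^2)^{(1+\nu)/2}\Big\}\right).$$

**Proof.** It suffices to treat the two terms separately. Take $\theta_0=0$, and write $\theta^{(i)}$ for the coordinates in an eigenbasis of $\Sigma$. The other notation of this proof is local.

*Step 1: a random noiseless problem.* Put

$$T=48(n+1),\qquad t=\Lambda(6T),\qquad r=\frac{D\sqrt t}{200T^{3/2}},\qquad\omega=\frac{r^{1+\nu}}2,\qquad\varepsilon_0=T\omega.$$

Then $\varepsilon_0$ is at least an absolute constant times $\mathcal R(6T)$. By (2), we can choose integers $0\le k_i\le\lceil\frac16\log_+(\lambda_i/t)\rceil$ with sum $T$. We use only the coordinates with $k_i\ge1$. For these, $\lambda_i\ge256^{k_i-1}t$.

For $1\le j\le k_i$, draw uniform signs $s_{ij}$ and exponential variables $E_{ij}$ of mean $\varepsilon_0/k_i$, all independent. Define

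$$l_j=\frac{4^{-j}D}{\sqrt T},\qquad\gamma_{ij}=\frac{25\varepsilon_016^{k_i-j}}{l_j},\qquad c_{ij}=\sum_{h<j}s_{ih}l_h,\qquad o_{ij}=\sum_{h=j}^{k_i-1}\gamma_{i,h+1}l_h-\sum_{h\le j}E_{ih}.$$

The affine pieces and their envelopes are

$$p_{ij}(\theta)=\gamma_{ij}s_{ij}(c_{ij}-\theta^{(i)})+o_{ij},\qquad\bar p_{ij}(\theta)=\gamma_{ij}|c_{ij}-\theta^{(i)}|+o_{ij}.$$

Since $\gamma_{i,j+1}=\gamma_{ij}/4$, the triangle inequality gives

$$p_{ij}\le\bar p_{ij},\qquad\bar p_{i,j+1}\le\bar p_{ij}-E_{i,j+1}. \tag{14}$$

Let $\phi$ be the maximum of all the $p_{ij}$ and the constant piece $-10\varepsilon_0$. The point $\theta^*$ with coordinates $c_{i,k_i+1}$ has norm at most $D$, and

$$p_{ij}(\theta^*)\le\big(-\tfrac23+\tfrac4{15}\big)\gamma_{ij}l_j\le-10\varepsilon_0.$$

Thus $\theta^*$ minimizes $\phi$. Every piece has slope at most $\omega/(2r)$ in the norm $\|\cdot\|_{\Sigma^{-1}}$.

Take $F=f$ to be the Moreau envelope

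$$f(\theta)=\min_u\Big\{\phi(u)+\frac\omega{4r^2}\|\theta-u\|_\Sigma^2\Big\}=\max_\pi\Big\{\sum_\alpha\pi_\alpha p_\alpha(\theta)-\frac{r^2}\omega\Big\|\sum_\alpha\pi_\alpha\nabla p_\alpha\Big\|_{\Sigma^{-1}}^2\Big\},$$

where $\pi$ ranges over probability vectors on the pieces. Then $f\ge\phi-\omega/4$ and $\min f=f(\theta^*)=-10\varepsilon_0$. At $\Sigma$-distance $x$, the error of a linear approximation of $f$ is at most

$$\omega\min\{x/r,\ x^2/(4r^2)\}\le\omega(x/r)^{1+\nu}=x^{1+\nu}/2.$$

So (d) holds.

In the dual formula, each partial derivative of the quadratic term has absolute value at most $\omega/2$. Hence a maximizing $\pi$ gives no weight to a piece below $\phi(\theta)-\omega$. Such pieces affect neither $f(\theta)$ nor $\nabla f(\theta)=\sum_\alpha\pi_\alpha\nabla p_\alpha$.

*Step 2: each query reveals few pieces.* Fix the random seed of the algorithm. Revealing piece $(i,j)$ means disclosing $E_{ij}$ and then $s_{ij}$. Call the first unrevealed piece of each coordinate a *front* piece.

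At a query $\theta$, repeatedly reveal the front piece with the largest envelope at $\theta$. Stop when no piece remains, or when the value of the piece just revealed exceeds every front envelope by more than $\omega$. By (14), the revealed pieces then determine the answer to the query.

A front envelope depends on unrevealed variables only through the term $-E_{ij}$. Given the revealed values, the record of selections and stops up to a revelation therefore imposes only separate lower bounds on the unrevealed exponentials. A decision to continue adds no further condition, since the next revealed value certifies it. So the unrevealed variables remain independent, the signs remain uniform, and each exponential is conditioned only to exceed a known threshold.

Suppose that the piece being revealed has envelope value $y$. With probability at least $1/2$, its sign makes its actual value equal to $y$. Every other front envelope is known to be at most $y$. By (14), so is the envelope of its successor. By the memoryless property, all of these are below $y-\omega$ with probability at least $\prod_ie^{-k_i\omega/\varepsilon_0}=e^{-1}$. Each revelation thus ends the query with conditional probability at least $1/(2e)>1/6$.

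Treat $\hat\theta$ as one more query. The expected number of revealed pieces is at most $6(n+1)=T/8$. Call coordinate $i$ *bad* if $\sum_jE_{ij}>8\varepsilon_0$. The expected number of pieces in bad coordinates is also at most $T/8$. By Markov's inequality, both numbers are below $T/2$ with probability at least $1/2$.

On that event, some coordinate that is not bad still has a front piece. Its envelope is at least $-8\varepsilon_0$, so the stopping rule gives $\phi(\hat\theta)\ge-8\varepsilon_0$. Therefore $f(\hat\theta)-f(\theta^*)\ge\varepsilon_0$. Averaging over the seed, some fixed realization of $f$ has this property with probability at least $1/2$.

*Step 3: the noise term.* Let $\sigma>0$, and let $\varepsilon_1$ be one eighth of the minimum in the statement. Take

$$F(\theta;z)=2\varepsilon_1\sqrt{1+(\theta^{(1)}/D)^2}-z\theta^{(1)},\qquad z\sim N(\pm\varepsilon_1/D,\sigma^2).$$

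When $\theta^{(1)}$ changes by $xD$, the linearization error is at most $4\varepsilon_1|x|^{1+\nu}$. So (d) holds. The minimizers have $\theta^{(1)}=\pm D/\sqrt3$, and an output of the wrong sign has error at least $(2-\sqrt3)\varepsilon_1$. The two laws of $n$ samples have relative entropy at most $1/32$. By Pinsker's inequality, under one of them the sign is wrong with probability at least $7/16$. □

**Corollary 3.** *Let $N(\varepsilon,\sigma)\ge1$ be the least number of queries that guarantees error $\varepsilon$, with probability $3/4$, under (a)–(d). For $\varepsilon<c'(\lambda_1D^2)^{(1+\nu)/2}$, up to absolute constants,*

$$N(\varepsilon,\sigma)\asymp\min\{m\ge1:\mathcal R(m)\le\varepsilon\}+\frac{\sigma^2D^2}{\varepsilon^2}\asymp N(\varepsilon,0)+\frac{\sigma^2D^2}{\varepsilon^2}.$$

**Proof.** Combine Theorems 1 and 2. Since $\sqrt m\,\mathcal R(m)$ is nonincreasing, a constant factor in $\varepsilon$ changes the minimum by at most a constant factor. □

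Both parts of Corollary 1 are therefore tight. For the first, with $\varepsilon<c'LD$, the functions constructed above are $L$-Lipschitz when $\nu=0$ and $\Sigma=4L^2I$. For the second, use $\Sigma=(M/n)I_n$ for the first term and a rank-one $\Sigma$ for the noise term. This gives tightness when $d\ge n$ and $\sigma\le MD\sqrt n$. These lower bounds concern the whole class (a)–(d), not one particular loss.

## 5 Comparisons with related work

### 5.1 Comparison with convergence rates for stochastic optimization

The table gives numbers of gradient evaluations, with $S=\sigma^2D^2/\varepsilon^2$.

| Objective | Earlier bounds | This article (tight) |
|---|---|---|
| $L$-Lipschitz, dimension $d$ | $L^2D^2/\varepsilon^2+S$ (stochastic gradient descent); $\tilde O(d+dS)$ [7] | $d\log\big(1+\frac{L^2D^2}{d\varepsilon^2}\big)+S$ |
| $\nabla^2f\preceq\Sigma$, $\operatorname{tr}\Sigma\le M$ | $(MD^2/\varepsilon)^{1/2}+S$ [4] | $(MD^2/\varepsilon)^{1/3}+S$ |

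The closest work is [7]. It obtains an additive bound when the noise is of order $\sigma/\sqrt d$ in every direction with high probability. We need only a variance bound. However, Open Problem 1 of [7] is posed for a black-box oracle with independent calls, while we use convex sample losses and two evaluations of the same sample. We make no claim about the black-box version.

For exact gradients, the dependence on dimension goes back to Nemirovski and Yudin [11]; see also the recent preprint [12]. Spectral bounds for conjugate gradients on quadratics are classical [13]. Under a trace bound, Liu et al. [14] obtain the exponent $1/3$ for quadratics and $3/7$ for convex functions with Lipschitz Hessian. Their trace condition is pointwise, so the latter class differs from ours. Karmarkar, O'Carroll and Sidford [15] obtain a related gain for matrix games, using failed steps to learn the matrix. These spectral results use exact oracles.

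### 5.2 Comparison with the work of Zha, Zhang and Cheng

The least-square recursion of [6] uses the exact gradient of $f$ and the residuals $\xi=(y-\langle\theta^*,x\rangle)x$ at the unknown optimum. No estimator based only on samples has an $O(1/n)$ bound that depends only on $M,\sigma,D$.

To see this, take $d=1$, $x=\sqrt\lambda$ and $y\sim N(\pm\sqrt\lambda D,\sigma^2/\lambda)$, where $\lambda=\sigma/(8D\sqrt n)\le M$. Then $\theta^*=\pm D$ and $\mathbb E\xi^2=\sigma^2$. The testing argument of Theorem 2 gives error at least $\sigma D/(16\sqrt n)$ with probability $7/16$. So a condition relating the noise to the curvature, such as that of Bach and Moulines [5], is needed for a fast statistical term. What the second-moment assumption improves is the optimization term.

### 5.3 Comparison of techniques

Several ingredients come from earlier work.

- Cutting at a center of gravity is due to Levin [16] and Newman [17].
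- Querying at a weighted average with an optimistic step follows Cutkosky [18] and Joulani et al. [19]. The latter also retain negative Bregman terms.
- The Gaussian comparison in Step 2 of Theorem 1 follows Kakade and Ng [20].
- Doubling and halving the step, and the treatment of Hölder smoothness, follow Nesterov [21].
- Same-sample gradient differences appear in stochastic quasi-Newton methods [22]. Nonnegativity of sample Bregman divergences is used in [23] to study empirical risk minimization.
- The summation by parts in Step 4 comes from [24].
- The lower bound combines nested intervals [11,25] and local smoothing [26] with random exponential offsets.

The new step in the upper bound is to use gradient differences as soft cuts and to charge their violation, through (1), to the slack in the acceleration inequality.

## 6 Conclusion

For convex sample losses that can be differentiated at two points, gradient noise adds a term of order $\sigma^2D^2/\varepsilon^2$ to the optimal noiseless cost, and otherwise changes it by at most a constant factor. This holds for every spectrum and every Hölder exponent, and one algorithm attains it without knowing either.

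The result concerns the number of gradient evaluations. Each iteration needs approximate moments of a log-concave distribution, which cost much more arithmetic than a stochastic gradient step. The algorithm also takes $n$, $D$ and $\sigma$ as inputs, and the variance bound must hold at every point.
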